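# A Few Sharp Directions Cost Only Logarithms of Their Sharpness, Even with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat-direction enhancement aims to let the curvature of the many flat directions set the speed of training, in place of the curvature of the few sharp ones. We prove that this can be achieved with noisy gradients alone. Consider a $\mathcal C^2$ loss with initial gap $\Delta$. Suppose that, at every point, its Hessian eigenvalues lie in $[-\nu,\nu]$, except for at most $k$ positive ones that may be as large as $\Lambda$. The sharp eigenspace may rotate, and the Hessian need not be Lipschitz. Given these parameters and unbiased gradients of variance at most $\sigma^2$, an explicit preconditioned method finds an $\epsilon$-stationary point with
$$\tilde{\mathcal O}\Big(\big(1+\tfrac{\nu\Delta}{\epsilon^2}\big)\big(k+\tfrac{k\sigma}{\epsilon}+\tfrac{\sigma^2}{\epsilon^2}\big)\Big)$$
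stochastic gradients. This bound is dimension-free and polylogarithmic in $\Lambda$. For $\epsilon\lesssim\min\{\sigma/k,\sqrt{\nu\Delta}\}$, it matches up to logarithms the lower bound for losses with no sharp directions.

The method also minimizes Lipschitz convex functions on $\mathbb R^k$ with $\tilde{\mathcal O}(k+kS+S^2)$ queries, where $S$ is the ratio of noise to accuracy. For this nonsmooth class we prove a lower bound $\tilde\Omega(kS^{1/4})$ when $\log k\le S\le k^{3/4}$. Hence the additive rate $\tilde{\mathcal O}(k+S^2)$ is impossible there.

## 1 Introduction

Hessians in deep learning typically have a few large eigenvalues above a bulk of small ones (Sagun et al., 2017). The large eigenvalues cap the learning rate, so motion along the bulk is slow. Wang et al. (2024) proposed Implicit Regularization Enhancement (IRE), which estimates the flat directions and raises the learning rate along them. Their theory concerns sharpness reduction near a manifold of minimizers. Their experiments also showed faster convergence of the loss, and they left its explanation open.

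This raises a basic question about the principle behind IRE. *If only a few directions are sharp at each point, can a stochastic optimizer run as fast as if none were?* Two obstacles stand in the way. The sharp directions move, and the Hessian at the current point may not reveal them. Moreover, they must be learned from noisy gradients, and measuring $k$ directions to the target accuracy would multiply the statistical cost by $k$.

**Our contributions** are the following.

- We introduce gradient-memory enhancement (GME). It uses a large learning rate orthogonally to a short list of stored gradients and a damped rate on their span. It stores $\tilde{\mathcal O}(k)$ vectors and needs neither Hessians nor loss values.
- For nonconvex losses with at most $k$ sharp positive eigenvalues at every point and the rest in $[-\nu,\nu]$, GME inside a proximal loop has only polylogarithmic dependence on the sharpness (Theorem 4.3). Its $\sigma^2$ term carries no factor $k$. The rate is optimal up to logarithms when $\epsilon\lesssim\min\{\sigma/k,\sqrt{\nu\Delta}\}$ (Corollary 4.4).
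- For Lipschitz convex problems in dimension $k$, GME improves the bound $\tilde{\mathcal O}(k+kS^2)$ to $\tilde{\mathcal O}(k+kS+S^2)$ (Theorem 4.5). We prove that some term coupling $k$ and $S$ is necessary for this class (Theorem 4.6). We do not determine its exact exponent.

### 1.1 Related works

**Flat-direction enhancement.** Song et al. (2025) found that the decrease of the loss comes mostly from the bulk subspace. Zhu et al. (2026) extended flat-direction enhancement to Muon and SOAP, with a continuous-time analysis. We study the worst-case query complexity of the underlying principle. GME differs from these optimizers, and we do not analyze their experiments.

**Exploiting the Hessian spectrum.** Liu et al. (2023) and Doikov et al. (2024) reduce the dependence on the top eigenvalues using exact gradients or Hessian information. Beyond quadratics, their bounds are polynomial in a Hessian smoothness constant. Zhang and Sra (2025) treat functions with finitely many unknown smooth pieces. With noise, a proximal loop combined with the methods of Allen-Zhu (2018) and Foster et al. (2019) removes $\Lambda$ from the $\sigma^2$ term, up to logarithms. A term proportional to $\sqrt\Lambda$ remains. We use their recursive regularization in Appendix C.

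**Cutting planes and variable metrics.** GME draws on space dilation (Shor, 1970), the insertion and deletion of cuts (Vaidya, 1996), and log-determinant arguments from online learning (Hazan et al., 2007). Recent work treats adaptation to dimension (Gladin, 2026) and quadratic work per iteration (arXiv:2612.37288). We claim no new rate for noiseless convex problems in fixed dimension.

With noise, Marsden et al. (2025) obtain an additive rate under an isotropy assumption, and $\tilde{\mathcal O}(k+kS^2)$ under bounded variance. They ask whether bounded variance suffices for $\tilde{\mathcal O}(k+S^2)$. Theorem 4.6 shows that it does not. Its hard function adapts the one used for memory lower bounds by Marsden et al. (2022), which builds on Nemirovski (1994).

### 1.2 Notations

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|v\|_A^2=v^\top Av$, and $\Pi_W$ for the orthogonal projection onto $W$. The notation $\tilde{\mathcal O}$ hides absolute constants and powers of logarithms of $k$, of the inverse failure probability, and of dimensionless ratios of the stated parameters. It hides no further dependence on the ambient dimension $p$.

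## 2 An Illustrative Example Motivating GME

Consider
$$\mathcal L(u,v)=\nu u^2/2+\sqrt{v^2+\Lambda^{-2}},\qquad \Lambda\gg\nu .$$
The curvature along $v$ equals $\Lambda$ at $v=0$, but it is below $\nu$ once $|v|>(\nu\Lambda^2)^{-1/3}$. Outside this thin layer the Hessian ranks $v$ as the flatter direction. A Hessian-based projector therefore enhances the wrong coordinate.

**Learning from motion.** The trajectory does distinguish the two directions. An iterate that bounces across the valley makes little net progress along its past gradients. An iterate that descends a long slope makes a lot. This suggests damping the direction of a past gradient, and releasing it once the iterate has traveled far along it.

**Tolerating noise.** A cutting-plane method treats a past gradient as a constraint, so a large error can exclude the solution. Here a stored gradient only changes the metric. Its error slows the method but excludes nothing. At noise-to-accuracy ratio $S$, we will see that a batch of size about $S$ controls this error, whereas a valid cut would require size $S^2$.

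## 3 The GME Algorithm

Algorithm 1 is stated for a convex function, in units where the initial distance to a minimizer is at most $1$.

> **Algorithm 1: GME.** Input: $x_1$ and integers $T,H$. Set $m=5H$ and $\mathcal S=\emptyset$.
>
> For $t=1,\dots,T$:
>
> 1. Let $A_t=T I+\sum_{i\in\mathcal S}b_ib_i^\top$, and write $\|\cdot\|_t=\|\cdot\|_{A_t^{-1}}$.
> 2. **Store.** With probability $1/m$, average $m$ stochastic gradients at $x_t$ to get $g_t^\circ$, set $b_t=g_t^\circ/\max\{1,\|g_t^\circ\|_t\}$, and insert $t$ into $\mathcal S$. In either case, let $A_t^+=TI+\sum_{i\in\mathcal S}b_ib_i^\top$.
> 3. **Move.** Draw two fresh stochastic gradients $g_t',g_t''$ at $x_t$, and set
> $$\eta_t=\frac1{\max\{1,\ \|g_t'\|_t,\ \|g_t''\|_t/H\}},\qquad x_{t+1}=x_t-\eta_t(A_t^+)^{-1}g_t''.$$
> 4. **Release.** Delete every $i\in\mathcal S$ with $|\langle b_i,x_i-x_{t+1}\rangle|>H$.
>
> Output $\bar x=\sum_t\eta_tx_t/\sum_t\eta_t$. If step 2 would use more than $20T$ gradients in total, stop and output $x_1$.

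If $B$ has the stored vectors as its columns, then
$$(A_t^+)^{-1}=T^{-1}\big(I-B(TI+B^\top B)^{-1}B^\top\big).$$
The matrix in parentheses is a soft projector onto the estimated flat directions. It plays the role of the projector in IRE.

## 4 Theoretical Guarantees for GME

### 4.1 Theoretical setups

**Assumption 4.1 (Few sharp directions).** Let $k\ge1$ and $\Lambda\ge\nu>0$. The loss $\mathcal L\in\mathcal C^2(\mathbb R^p)$ satisfies $-\nu I\preceq\nabla^2\mathcal L(\theta)\preceq\Lambda I$ at every $\theta$, and at most $k$ eigenvalues of $\nabla^2\mathcal L(\theta)$ exceed $\nu$.

For example, this holds when the Gauss–Newton part of the Hessian is uniformly bounded and has at most $k$ eigenvalues above $\nu/2$, while the remainder has norm at most $\nu/2$. No relation between eigenvectors at different points is assumed.

**Assumption 4.2 (Noise).** A query at $\theta$ returns $g(\theta)+\xi$, using fresh randomness. Here $g$ is the gradient, or a fixed selection of subgradients in the nonsmooth convex case. The noise satisfies
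$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \mathbb E\,\xi\xi^\top\preceq\sigma_*^2I,$$
where $\sigma_*\le\sigma$.

One may always take $\sigma_*=\sigma$, so only a variance bound is required. The law of $\xi$ may depend on $\theta$. The algorithms are given the numerical parameters in each statement.

### 4.2 Theoretical results

#### 4.2.1 Nonconvex losses

**Theorem 4.3.** Suppose Assumptions 4.1 and 4.2 hold and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. For any $\epsilon>0$ and $\beta\in(0,1)$, the procedure of Appendix C applies GME to quadratically regularized losses and uses
$$\tilde{\mathcal O}\left(\Big(1+\frac{\nu\Delta}{\epsilon^2}\Big)\Big(k+\frac{k\sigma_*}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big)\right)$$
queries. With probability at least $1-\beta$, its output $\theta$ satisfies $\|\nabla\mathcal L(\theta)\|\le\epsilon$.

The table compares query counts for $\epsilon^2\lesssim\nu\Delta$. Each entry is to be multiplied by $\nu\Delta/\epsilon^2$, and logarithms are omitted.

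| Method | Cost |
|---|---|
| SGD (Ghadimi and Lan, 2013) | $(\Lambda/\nu)(1+\sigma^2/\epsilon^2)$ |
| Proximal loop with Allen-Zhu (2018) and Foster et al. (2019) | $\sqrt{\Lambda/\nu}+\sigma^2/\epsilon^2$ |
| **GME (Theorem 4.3)** | $k+k\sigma_*/\epsilon+\sigma^2/\epsilon^2$ |
| Lower bound with no sharp directions and $\sigma_*=\sigma$ | $\sigma^2/\epsilon^2$ |

The last row is due to Arjevani et al. (2023). For an absolute $c>0$ and $\epsilon\le c\sqrt{\nu\Delta}$, they prove that any randomized algorithm needs $\Omega(\nu\Delta\sigma^2/\epsilon^4)$ queries to guarantee $\mathbb E\|\nabla\mathcal L\|\le\epsilon$. Their instances are smooth high-dimensional functions with $\nu$-Lipschitz gradient, gap at most $\Delta$, and noise variance at most $\sigma^2$. They satisfy Assumption 4.1 for every $k$ and $\Lambda$.

**Corollary 4.4 (Optimality).** Let $\sigma_*=\sigma$ and $\epsilon\le\min\{\sigma/k,c\sqrt{\nu\Delta}\}$. Over the class of Theorem 4.3, in all dimensions, the worst-case number of queries needed for $\mathbb E\|\nabla\mathcal L\|\le\epsilon$ is $\tilde\Theta(\nu\Delta\sigma^2/\epsilon^4)$.

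In this range the answer to our question is yes, up to logarithms. The range itself does not depend on $\Lambda$.

#### 4.2.2 Convex losses

Theorem 4.3 is derived from the following guarantee for a single run.

**Theorem 4.5.** Let $\mathcal L$ be convex, with a minimizer within distance $R$ of $\theta_0$, and let Assumption 4.2 hold. Suppose that either

- (a) Assumption 4.1 holds, or
- (b) $\mathcal L$ is $G$-Lipschitz on $\mathbb R^k$, in which case set $\nu=0$.

For any $\delta>0$, one rescaled run of GME returns a point with $\mathcal L-\min\mathcal L\le\delta$ with probability at least $3/4$. It stores $\tilde{\mathcal O}(k)$ vectors and uses
$$\tilde{\mathcal O}\left(k+\frac{k\nu R^2}{\delta}+\frac{k\sigma_*R}{\delta}+\frac{\sigma^2R^2}{\delta^2}\right)$$
queries. The constants $\Lambda$ and $G$ enter only through a logarithm.

Put $S=\sigma R/\delta$. In case (b), the noiseless cost is $\tilde{\mathcal O}(k)$ and the statistical cost is $S^2$. The next theorem shows that their sum is not attainable.

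**Theorem 4.6.** There is an absolute $c'>0$ such that the following holds for all sufficiently large $k$ and all $S\in[\log k,k^{3/4}]$. Consider case (b) with $GR/\delta=k^2$, $\sigma R/\delta=S$ and $\sigma_*=\sigma$. Any randomized algorithm that finds a $\delta$-optimal point with probability at least $1/2$ on every instance needs at least
$$c'\,kS^{1/4}/\log^2k$$
queries in the worst case.

At $S=\sqrt k$ the lower bound is $\tilde\Omega(k^{9/8})$, whereas $k+S^2=2k$.

## 5 Conclusion

When few directions are sharp and negative curvature is mild, the sharpness can be removed from the complexity of stochastic optimization, up to logarithms. The leading statistical term does not increase.

Three questions remain. First, the exponent of $S$ in the coupling term lies between $1/4$ and $1$. Our lower bound uses nonsmooth functions, so it does not show that such a term is needed under Assumption 4.1. Second, $\sigma$ counts noise in all directions, and we give no improvement for noise that itself grows with the sharpness. Third, our constants are large and we report no experiments, so the practical value of GME is untested.

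---

# Appendix

## A A Common Flat Subspace

Let $F$ be convex, with minimizer $z$ and subgradient selection $g$. Put
$$\Gamma(x)=\langle g(x),x-z\rangle\ \ge\ F(x)-F(z)\ \ge\ 0.$$

**Definition A.1.** $F$ has *type* $(D,\phi,Q)$ if there is a subspace $W$ of dimension at most $D$ such that, for all $x$,
$$\|g(x)\|\le Q\,(1+\Gamma(x)),\qquad \|\Pi_{W^\perp}g(x)\|\le\sqrt\phi\,(1+\Gamma(x)).$$

A $G$-Lipschitz function on $\mathbb R^k$ has type $(k,0,G)$. The next lemma shows that a pointwise eigenvalue bound also yields a single subspace, however the eigenvectors rotate. Its second step is a maximal-volume argument of the kind used to compare widths of convex sets.

**Lemma A.2.** If $F$ is convex, has a minimizer and satisfies Assumption 4.1, then it has type $(4j,\,8j\nu,\,\sqrt{\Lambda/2})$, where $j=k+1$.

*Proof.* Let $K=\{v:F(z+v)\le F(z)+1\}$, and let $\mathcal A$ be the closure of $\{g(x)/(1+\Gamma(x)):x\in\mathbb R^p\}$. For $v\in K$, convexity gives $\langle g(x),z+v-x\rangle\le F(z+v)-F(x)\le1$. Hence
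$$\langle a,v\rangle\le1\qquad(a\in\mathcal A,\ v\in K).\tag{1}$$
The set $K$ contains the centered ball of radius $\sqrt{2/\Lambda}$, so $\|a\|\le\sqrt{\Lambda/2}$ on $\mathcal A$. This proves the first bound and shows that $\mathcal A$ is compact.

**Step I. Every $j$-dimensional subspace $E$ contains some $v\in K$ with $\|v\|=\sqrt{2/\nu}$.**

For $\nu'>\nu$, minimize $F(z+v)-\nu'\|v\|^2/2$ over the closed centered ball of this radius in $E$. At an interior minimizer, the Hessian of $F$ restricted to $E$ would be at least $\nu'I$. This would give $\lambda_j\ge\nu'$, a contradiction. So the minimizer lies on the sphere, and comparison with $v=0$ gives $F(z+v)\le F(z)+\nu'/\nu$. Let $\nu'\downarrow\nu$ and use compactness.

**Step II. Choosing $W$.**

If $\mathcal A$ spans fewer than $4j$ dimensions, take $W$ to be its span. Otherwise choose $a_1,\dots,a_{4j}\in\mathcal A$ spanning a parallelepiped of maximal volume. Let $\rho>0$ be the smallest distance from one $a_i$ to the span of the others, and let $W$ be that span. By maximality, every $a\in\mathcal A$ is within $\rho$ of $W$. It remains to show that $\rho^2\le8j\nu$.

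The dual basis $a_1^*,\dots,a_{4j}^*$ of $\operatorname{span}\{a_i\}$ satisfies $\|a_i^*\|\le1/\rho$. Define the injective map
$$Cu=\sum_{i\le2j}u_i(a_i^*-a_{i+2j}^*),\qquad u\in\mathbb R^{2j}.$$
Since $\|C\|_{\rm F}^2\le8j/\rho^2$, its $j$ smallest singular values are at most $\sqrt8/\rho$. Let $U$ be the span of the corresponding right singular vectors.

Step I with $E=CU$ gives $u\in U$ such that $v=Cu\in K$ and $\|v\|^2=2/\nu$. We have $\langle a_i,v\rangle=u_i$ and $\langle a_{i+2j},v\rangle=-u_i$, so (1) gives $\|u\|_\infty\le1$. Therefore $2/\nu\le8\|u\|^2/\rho^2\le16j/\rho^2$. ∎

## B Proof of Theorem 4.5

**Proposition B.1.** Let $F$ have type $(D,\phi,Q)$ with $D\ge1$, let $\|x_1-z\|\le1$, and let Assumption 4.2 hold. Run Algorithm 1 with
$$H=\lceil6000+\sigma_*+(\sigma^2+\phi)/D\rceil,\qquad T=\lceil C_0HD\log(2HD(1+Q))\rceil,$$
where $C_0$ is a large absolute constant. It uses at most $22T$ queries and stores at most $4T/H$ vectors $b_i$. With probability at least $3/4$, $F(\bar x)-F(z)\le180$.

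*Proof.* The resource bounds follow from the stopping rule. We analyze the run without that rule and account for it at the end. For large $C_0$,
$$T\ge10^4\sigma^2,\qquad T\ge1600^2(1+\phi),\qquad T\ge1000HJ^*,\tag{2}$$
where $J^*=3D\log(1+T(1+Q)^2)$.

Write $g_t=g(x_t)$, $\Gamma_t=\Gamma(x_t)$ and $d_t=\|x_t-z\|$. Let $\chi_t$ indicate that a vector is stored at step $t$. For the analysis, draw $g_t^\circ$ at every step, independently of $\chi_t$. Put
$$\eta_t^\circ=\frac1{\max\{1,\|g^\circ_t\|_t\}},\qquad e_t=\langle g_t^\circ-g_t,x_t-z\rangle .$$

**Step I. A pathwise inequality.**

Since $A_t^+\succeq A_t$,
$$\|x_{t+1}-x_t\|_{A_t^+}\le\eta_t\|g_t''\|_t\le H.\tag{3}$$
In particular, the iterates are bounded and all expectations below are finite.

Fix $n\le T$. For each index $i$ stored by time $n$, let $s_i=\langle b_i,x_i-x\rangle$. Here $x$ is the iterate at which $i$ was released, or $x=x_{n+1}$ if it is still stored. While $i$ is stored, $A_t^+\succeq b_ib_i^\top$. By (3), one move changes $\langle b_i,x\rangle$ by at most $H$. Thus $|s_i|\le2H$ always, and $|s_i|>H$ for released indices.

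Follow the potential $\|x-z\|_A^2$, with the current iterate and matrix. Put $h_i=\langle b_i,x_i-z\rangle=\eta_i^\circ(\Gamma_i+e_i)$.

- Storing $i$ adds $h_i^2$.
- The move at step $t$ adds at most $-2\eta_t\langle g_t'',x_t-z\rangle+\eta_t^2\|g_t''\|_t^2$.
- Releasing $i$ subtracts $(h_i-s_i)^2$.

The initial potential is at most $T$. The final potential is $Td_{n+1}^2$ plus the sum of $(h_i-s_i)^2$ over unreleased indices. Hence the net contribution of every stored index to the bound on $Td_{n+1}^2$ is
$$h_i^2-(h_i-s_i)^2=2h_is_i-s_i^2\le4H\eta_i^\circ\Gamma_i+2e_i^2-s_i^2/2 .$$
Here we used $\Gamma_i\ge0$ and $\eta_i^\circ\le1$. The release rule has made this contribution linear in $\Gamma_i$.

If $N_n$ is the number of releases by time $n$, we obtain
$$Td_{n+1}^2+\tfrac12H^2N_n\le T+\sum_{t\le n}Z_t,\tag{4}$$
where
$$Z_t=\chi_t(4H\eta_t^\circ\Gamma_t+2e_t^2)-2\eta_t\langle g_t'',x_t-z\rangle+\eta_t^2\|g_t''\|_t^2 .$$

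**Step II. Taking expectations.**

Let $\mathbb E_t$ condition on everything before step $t$. Define
$$\bar\eta_t=\frac1{\max\{1,\|g_t\|_t\}},\qquad \eta_t'=\frac1{\max\{1,\|g'_t\|_t\}},\qquad u_t=\bar\eta_t\Gamma_t .$$
Let $\rho^\circ,\rho',\rho''$ be the Euclidean norms of the errors in $g_t^\circ,g_t',g_t''$, divided by $\sqrt T$. They dominate the $\|\cdot\|_t$-norms of these errors. By (2), each has conditional second moment at most $10^{-4}$. The triangle inequality gives
$$\eta_t^\circ\le(1+\rho^\circ)\bar\eta_t,\qquad(1-\rho'-\rho'')\bar\eta_t\le\eta_t\le(1+\rho')\bar\eta_t,\qquad\eta_t\|g_t''\|_t\le1+\rho'+\rho''.$$
Therefore
$$0.98u_t\le\mathbb E_t[\eta_t\Gamma_t]\le1.01u_t,\qquad \mathbb E_t[\eta_t^2\|g_t''\|_t^2]\le1.05 .$$

The factor $\eta_t'$ is conditionally independent of $g_t''$. Moreover, $\eta_t\ne\eta_t'$ forces $\rho'+\rho''>H-1$, which has probability at most $(0.02/(H-1))^2$. Since $|\eta_t-\eta_t'|\le1$, Cauchy–Schwarz gives
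$$\big|\mathbb E_t[\eta_t\langle g_t''-g_t,x_t-z\rangle]\big|=\big|\mathbb E_t[(\eta_t-\eta_t')\langle g_t''-g_t,x_t-z\rangle]\big|\le\frac{0.02\,\sigma_*d_t}{H-1}\le0.02d_t .$$
Finally, $m=5H\ge5\sigma_*$ gives
$$\mathbb E_t[\chi_t(4H\eta_t^\circ\Gamma_t+2e_t^2)]\le\frac{4.04H}{m}u_t+\frac{2\sigma_*^2}{m^2}d_t^2\le0.81u_t+0.08d_t^2 .$$
The denominator $m^2$ arises because vectors are both averaged over $m$ samples and stored only with probability $1/m$.

Together these bounds give $\mathbb E_tZ_t\le-u_t+1.07+0.1d_t^2$. Induction in (4) yields $\mathbb Ed_t^2\le3$ for all $t$. Taking $n=T$ then gives
$$\mathbb E\sum_tu_t\le3T,\qquad\mathbb EN_T\le6T/H^2.\tag{5}$$

**Step III. Few steps have a large gradient.**

Call $t$ *steep* if $\|g_t\|_t>2$. Call it *useful* if it is steep, $u_t\le300$, $\chi_t=1$ and $\rho^\circ\le1/4$. A useful index has $\|b_t\|_t=1$ and $\eta_t^\circ(1+\Gamma_t)\le400$. By Definition A.1 and (2),
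$$\|\Pi_{W^\perp}b_t\|\le400\sqrt\phi+\frac{\sqrt T}4\le\frac{\sqrt T}2,\qquad\|b_t\|\le400Q+\frac{\sqrt T}4\le\sqrt T(1+Q).$$

Suppose that $J$ useful indices are never released. Let $M=I+T^{-1}\sum b_tb_t^\top$, summed over these indices. Add their vectors in chronological order. When $t$ is reached, all earlier ones are present in $A_t$, so $T$ times the partial matrix is at most $A_t$. As $\|b_t\|_t=1$, each addition at least doubles the determinant. Fischer's inequality for the splitting $W\oplus W^\perp$ now gives
$$2^J\le\det M\le\big(1+T(1+Q)^2\big)^De^{J/4}.$$
Hence $J\le J^*$, and there are at most $J^*+N_T$ useful indices in all.

Given the past, a steep step with $u_t\le300$ is useful with probability at least $1/(2m)$. By (2) and (5),
$$\mathbb E\,\#\{\text{steep }t\}\le10H\Big(J^*+\frac{6T}{H^2}\Big)+\frac{3T}{300}\le0.03T .$$

**Step IV. The output.**

If $t$ is not steep and $\rho',\rho''\le1$, then $\eta_t\ge1/3$. The expected number of other steps is at most $0.031T$. Markov's inequality gives three bounds:

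- $\sum_t\eta_t\ge T/6$, except with probability at most $0.062$;
- $\sum_t\eta_t\Gamma_t\le30T$, except with probability at most $0.101$;
- the stopping rule is not triggered, except with probability at most $0.05$.

All three hold with probability greater than $3/4$. In that case, convexity gives
$$F(\bar x)-F(z)\le\frac{\sum_t\eta_t\Gamma_t}{\sum_t\eta_t}\le180.\qquad∎$$

*Proof of Theorem 4.5.* Apply Proposition B.1 to $F(x)=180\,\mathcal L(\theta_0+Rx)/\delta$ with $x_1=0$. Both noise parameters are multiplied by $180R/\delta$. In case (a), Lemma A.2 gives $D=4(k+1)$, $\phi=\mathcal O(k\nu R^2/\delta)$ and $Q^2=\mathcal O(\Lambda R^2/\delta)$. In case (b), the type is $(k,0,180GR/\delta)$. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4

**Lemma C.1 (Halving the distance).** Let Assumptions 4.1 and 4.2 hold. Let $\alpha\ge\nu$, and let $F$ be $\mathcal L$ plus a known quadratic with Hessian $(\nu+\alpha)I$. Given a point within $R$ of the minimizer $z$ of $F$, one can find a point within $R/2$ of $z$, with probability at least $1-\beta'$, using
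$$\tilde{\mathcal O}\Big(k+\frac{k\sigma_*}{\alpha R}+\frac{\sigma^2}{\alpha^2R^2}\Big)$$
queries.

*Proof.* The Hessian of $F$ has spectrum in $[\alpha,\Lambda+2\alpha]$, with at most $k$ eigenvalues above $3\alpha$. Apply Theorem 4.5 with $\delta=\alpha R^2/72$. By strong convexity, the output is within $R/6$ of $z$ with probability at least $3/4$.

Now use the selection rule of Nemirovski and Yudin (1983). Repeat the run $\mathcal O(\log(2/\beta'))$ times. With probability at least $1-\beta'$, a strict majority of the outputs lie within $R/6$ of $z$. Return an output that has a strict majority within $R/3$ of it, or any output if there is none. On that event such an output exists, and it is within $R/2$ of $z$. ∎

*Proof of Theorem 4.3.* Put
$$\ell=\lceil\log_2(\Lambda/\nu)\rceil,\qquad r=\frac{\epsilon}{(15+3\ell)\nu}.$$
We first assume that every call to Lemma C.1 succeeds.

**Phase I. Proximal steps.** Let $P(y)$ and $V(y)$ be the minimizer and the minimum value of $\mathcal L+\nu\|\cdot-y\|^2$. Start at $y_0=\theta_0$. Whenever $V(y_j)\le\mathcal L(\theta_0)$, as holds for $j=0$, we have $\|y_j-P(y_j)\|\le\sqrt{\Delta/\nu}$. Repeated halving with $\alpha=\nu$ then gives $y_{j+1}$ within $r$ of $P(y_j)$.

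Stop if $\|y_{j+1}-y_j\|\le3r$. Otherwise $\|y_j-P(y_j)\|>2r$, and
$$V(y_{j+1})\le\mathcal L(P(y_j))+\nu r^2\le V(y_j)-3\nu r^2 .$$
Since $V\ge\inf\mathcal L$, the phase ends within $1+\Delta/(3\nu r^2)$ rounds. We impose this limit also on runs where a call fails. Denote the last pair $(y_j,y_{j+1})$ by $(y,x_0)$.

**Phase II. Recursive regularization.** Put $\alpha_i=2^i\nu$ and $r_i=2^{-i}r$, and define
$$F_0=\mathcal L+\nu\|\cdot-y\|^2,\qquad F_{i+1}=F_i+\tfrac{\alpha_i}2\|\cdot-x_i\|^2 .$$
Then $\nabla^2F_i=\nabla^2\mathcal L+(\nu+\alpha_i)I$. Let $z_i$ minimize $F_i$, and suppose that $\|x_i-z_i\|\le r_i$, as holds for $i=0$.

The inequalities $F_{i+1}(z_{i+1})\le F_{i+1}(z_i)$ and $F_i(z_i)\le F_i(z_{i+1})$ give $\|z_{i+1}-x_i\|\le r_i$. One halving therefore yields $x_{i+1}$ within $r_{i+1}$ of $z_{i+1}$. Output $x_\ell$.

We have $\|x_{i+1}-x_i\|\le\frac32r_i$. Hence $\|x_\ell-x_i\|\le3r_i$ and $\|x_\ell-y\|\le6r$. Since $\alpha_\ell\ge\Lambda$, the gradient of $F_\ell$ is $3\alpha_\ell$-Lipschitz. Thus
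$$\|\nabla\mathcal L(x_\ell)\|\le\|\nabla F_\ell(x_\ell)\|+2\nu\|x_\ell-y\|+\sum_{i<\ell}\alpha_i\|x_\ell-x_i\|\le(3+12+3\ell)\nu r=\epsilon .$$

There are $\tilde{\mathcal O}(1+\nu\Delta/\epsilon^2)$ calls to Lemma C.1, each with $\alpha R\ge\nu r$. Take $\beta'$ to be $\beta$ divided by this number and apply a union bound. ∎

*Proof of Corollary 4.4.* The lower bound is the cited result of Arjevani et al. For the upper bound, $k\le\sigma/\epsilon$ makes the last term of Theorem 4.3 dominant.

To pass to expectations, note that $\|\nabla\mathcal L(\theta_0)\|\le\sqrt{2\Lambda\Delta}$. By (3), each call to Lemma C.1 moves the point by at most $RH\sqrt T$, whether or not it succeeds. So the output always satisfies $\|\nabla\mathcal L\|\le B\epsilon$, where $B\ge1$ is polynomial in the dimensionless parameters and independent of $\beta$. Taking $\beta=1/(2B)$ gives $\mathbb E\|\nabla\mathcal L\|\le2\epsilon$. Replace $\epsilon$ by $\epsilon/2$. ∎

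## D Proof of Theorem 4.6

The hard function reveals its hidden directions one at a time, and only to queries close to an unknown subspace. Noise prevents the algorithm from reading that subspace off the gradients.

**The instance.** By scaling, take $\theta_0=0$, $R=2$ and $\delta=1/2$. Choose a large absolute constant $C_1$, and then a small one $c_1$. Put
$$n=\lfloor c_1(S^2/\log k)^{1/8}\rfloor,\qquad r=\lceil C_1n^4\log k\rceil,\qquad d=k-r,$$
$$s=11n^{3/2},\qquad M=15s\sqrt{dr}.$$
For large $k$ we have $n\ge2$ and $d\ge k/2$.

Let $v_1,\dots,v_n$ be a uniformly random orthonormal system in $\mathbb R^r$. Independently, let $E\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,2s^2)$ entries, and denote its rows by $E_i$. For $(w,y)\in\mathbb R^d\times\mathbb R^r$, define
$$F(w,y)=\max\Big\{\|Mw+Ey\|_\infty,\ \ \max_{j\le n}\psi_j(y),\ \ 6\sqrt n(\|y\|-1)\Big\},$$
$$\psi_j(y)=2-\frac jn-2\sqrt n\langle v_j,y\rangle .$$

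The minimum is $0$, attained at $y^*=n^{-1/2}\sum_jv_j$ and $w^*=-Ey^*/M$. By Markov's inequality, $\|E\|_{\rm F}\le M$ with probability at least $0.99$. In that case the minimizer has norm at most $2$, and $F$ is $2M$-Lipschitz. Since $8M\le k^2$ for large $k$, the function then belongs to the class.

View $F$ as a maximum of $2d+n+1$ pieces, counting each row with both signs. The oracle selects a maximal piece by a fixed order and returns its gradient. On the $l$-th use of row $i$, it replaces $E_i$ by $E_i+\xi_{i,l}$, where the $\xi_{i,l}\sim\mathcal N(0,2ns^2I_r)$ are independent. The variance is at most $2ns^2r\le S^2/16$ for small $c_1$, as required. We also tell the algorithm the *label* of the selected piece.

Count the output as a final query, and suppose that the algorithm makes
$$N=\Big\lfloor\frac{dn}{8\log(4d)}\Big\rfloor$$
queries. We show that it succeeds with probability at most $0.02$ over the random instance.

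**Step I. Success requires $n$ well-separated queries near the subspace $Mw+Ey=0$.**

Let $F_j$ omit the pieces $\psi_{j+1},\dots,\psi_n$. Consider an idealized run in phases $j=1,\dots,n$. Phase $j$ is answered using $F_j$, and ends with the first query $(w_j,y_j)$ labeled $\psi_j$. Queries after phase $n$ are answered using $F$. Put $Y_j=\operatorname{span}\{y_1,\dots,y_j\}$ and $\gamma=n^{-3/2}/40$.

The queries of phase $j$ form an initial segment of the sequence obtained by continuing to answer with $F_{j-1}$. That sequence and $Y_{j-1}$ are determined by $v_1,\dots,v_{j-1}$, the matrix $E$, the noise and the algorithm's seed. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $r-n$.

Apply concentration on the sphere to an orthonormal basis of each space $Y_{j-1}+\mathbb Ry$, and take a union bound. Except with probability $2n^3N\exp(-(r-n)\gamma^2/(2n))\le0.01$,
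$$\|\Pi_{Y_{j-1}+\mathbb Ry}\,v_i\|\le\gamma\quad\text{for all }j,\text{ all }i\ge j,\text{ and all queries }(w,y)\text{ of phase }j.\tag{6}$$

Assume (6), and consider a query of phase $j$.

- If $\|y\|>2$, the norm piece exceeds $6$ and exceeds every $\psi_i$.
- If $\|y\|\le2$, then $2\sqrt n|\langle v_i,y\rangle|\le1/(10n)$ for $i\ge j$. Hence $0.9\le\psi_j(y)\le2$, and $\psi_i(y)<\psi_j(y)$ for $i>j$.

So the idealized run coincides with the real one, and no query within the $n$ phases is $\delta$-optimal. A successful run must complete every phase. The first queries labeled $\psi_1,\dots,\psi_n$ then satisfy $\|y_j\|\le2$ and
$$\|Mw_j+Ey_j\|_\infty\le2\qquad(1\le j\le n).\tag{7}$$

For $j\ge2$, the inequality $\psi_{j-1}(y_j)\le\psi_j(y_j)$ gives $\langle v_{j-1},y_j\rangle\ge18\gamma$. By (6) for phase $j-1$, we also have $\|\Pi_{Y_{j-1}}v_{j-1}\|\le\gamma$. Therefore
$$\operatorname{dist}(y_j,Y_{j-1})\ge16\gamma\qquad(2\le j\le n).\tag{8}$$

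**Step II. Such queries are unlikely.**

Condition on the seed, on $v_1,\dots,v_n$, and on the first $n$ noisy copies of every row. The rows $E_i$ are then independent Gaussians with covariance
$$\Big(\frac1{2s^2}+\frac n{2ns^2}\Big)^{-1}I=s^2I .$$

Fix one of the at most $(4d)^N$ label sequences. At most $N/n\le d/2$ rows occur in it more than $n$ times. Condition also on these rows and all their noisy copies. The answers prescribed by the label sequence, and hence all the queries, are now determined. The remaining rows, at least $d/2$ of them, retain their independent Gaussian laws.

Suppose the determined queries satisfy (8). For a remaining row $i$ and $j\ge2$, condition on $\langle E_i,y_1\rangle,\dots,\langle E_i,y_{j-1}\rangle$. Then $\langle E_i,y_j\rangle$ is Gaussian with standard deviation at least $16\gamma s=4.4$. It lies in a prescribed interval of length $4$ with probability at most
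$$\frac{4}{4.4\sqrt{2\pi}}<e^{-1}.$$
Thus (7) holds with probability at most $e^{-(n-1)d/2}$.

Summing over label sequences, the real run satisfies (7) and (8) with probability at most
$$(4d)^Ne^{-(n-1)d/2}\le e^{-dn/8}\le0.01 .$$

By Steps I and II, the success probability is at most $0.02$. An algorithm that succeeds with probability at least $1/2$ on every instance of the class would succeed here with probability at least $0.495$. It therefore needs at least $N$ queries, and $N\ge c'kS^{1/4}/\log^2k$. ∎
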